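# On Separation and Expressive Completeness for Description Logics with Regular Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the 32 description logics that extend $\mathcal{ALC}_{reg}$ with inverse roles, nominals, number restrictions, the universal role and/or local reflexivity. Divroodi and Nguyen proved for these logics that concepts are invariant for bisimulation and that modally saturated interpretations have the Hennessy-Milner property. We go beyond both theorems, for signatures that contain individual names only when nominals are allowed. First, we give a Hennessy-Milner theorem for definable classes that needs no saturation. Two classes defined with auxiliary concept names can either be separated without these names or contain bisimilar finite interpretations. This holds for exactly 20 of the logics, those that do not combine number restrictions with inverse roles or local reflexivity. Second, we prove the converse of invariance for 18 of the logics, both over all interpretations and over finite ones. A formula of first-order logic with parameter-free linear monadic recursion is invariant iff it is equivalent to a Boolean combination of concepts and concept assertions. This converse fails for 12 logics and remains open for two. We also answer the two questions on expressiveness left open by Divroodi and Nguyen.

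## 1 Introduction

Description logics (DLs) describe a domain by concepts, which denote sets, and roles, which denote binary relations. The DL $\mathcal{ALC}_{reg}$ builds roles by regular expressions and is a notational variant of propositional dynamic logic (PDL) [7]. It can be extended with inverse roles ($I$), nominals ($O$), qualified number restrictions ($Q$), the universal role ($U$) and local reflexivity ($\mathsf{Self}$). Each set $\Phi$ of these features gives a logic $\mathcal L_\Phi$.

Bisimulations describe what such a logic cannot distinguish. Divroodi and Nguyen [6] defined them for all the logics $\mathcal L_\Phi$. They proved that bisimilar objects satisfy the same concepts (invariance), and gave a converse for modally saturated interpretations (the Hennessy-Milner property).

For fragments of first-order logic, such theorems lead to exact criteria for definability and separability, because compactness supplies saturated models. This route is closed for $\mathcal{ALC}_{reg}$. For example, the root of a tree made of $r$-chains of all finite lengths satisfies $\forall r.\exists r^*.\forall r.\bot$, and so it is not equivalent to any element of a modally saturated interpretation.

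In this paper we obtain such criteria without saturation. The closest earlier work is the following.

- Van Benthem [2] characterized modal logic as the bisimulation-invariant fragment of first-order logic. Rosen [16] and Otto [14] treated finite structures, and Lutz et al. [12] treated $\mathcal{ALCQIO}$ and its sublogics. These logics have no transitive closure.
- Janin and Walukiewicz [10] and, over finite structures, Colcombet et al. [5] treated monadic second-order logic (MSO). Pflueger et al. [15] treated parameter-free monadic fixpoint logic and two-way bisimulation over finite structures. These theorems yield formulas of $\mu$-calculi, which need not be concepts.
- Carreiro [4] characterized PDL as the invariant fragment of weak chain logic. His theorem concerns $\Phi=\emptyset$ and does not hold over finite interpretations (Example 3.4).
- Craig interpolation was proved for PDL in [3] and for PDL with converse in [11], by proof-theoretic methods. This gives the cases $\Phi=\emptyset$ and $\Phi=\{I\}$ of Theorem 3.1.

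We admit individual names only together with nominals, except in Section 8.2, and address the following problems.

- When must two definable classes that cannot be separated contain bisimilar members? This holds for exactly 20 of the logics (Theorems 3.1 and 3.3).
- When is every invariant formula of first-order logic with parameter-free linear monadic recursion expressible in $\mathcal L_\Phi$? This holds for 18 logics, also over finite interpretations, and fails for 12 (Theorems 3.2 and 3.3). We do not settle it for $\{O,Q\}$ and $\{O,Q,U\}$.
- Does $U$ add expressiveness to TBoxes, and does $O$ add it to ABoxes? Both questions are open in [6], and both answers are positive (Theorem 8.2).

To our knowledge, Theorem 3.2 is the first characterization of this kind for PDL over finite structures, and the first for PDL with converse or counting. The main work lies in the case with counting, where one successor may have to serve many requirements at once.

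Section 2 fixes notation, and Section 3 states the results and their limits. Section 4 gives two general lemmas. Sections 5 and 6 treat two basic cases, and Section 7 reduces the others to them. Section 8 presents applications, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Description Logics and Bisimulations

A signature $\Sigma$ is a finite set of concept, role and individual names. *It contains individual names only if $O\in\Phi$.* By $\Sigma^+$ we denote an extension of $\Sigma$ with finitely many concept names.

Roles of $\mathcal L_\Phi$ are built from role names, $\varepsilon$ and tests $C?$ by $\circ$, $\sqcup$ and $^*$. Concepts are built from concept names by Boolean operations, $\exists R.C$ and $\forall R.C$. The features add the roles $r^-$ and $U$ and the concepts $\{a\}$, $\exists r.\mathsf{Self}$, ${\geq}n\,R.C$ and ${\leq}n\,R.C$. In the last two, $R$ must be *basic*: a role name or, if $I\in\Phi$, its inverse. The semantics is the usual one [6]. We treat $\forall$ and $\leq$ as abbreviations, and pass freely between roles and finite automata over basic roles, tests and $U$.

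**Definition 2.1 (Bisimulation [6]).** A non-empty relation $Z$ between interpretations $\mathcal I$ and $\mathcal I'$ is an *$\mathcal L_\Phi$-bisimulation* if it relates $a^{\mathcal I}$ to $a^{\mathcal I'}$ for every individual name $a$, and the following conditions and their mirror images hold whenever $Z(x,x')$ and $R$ is basic:

- $x$ and $x'$ satisfy the same concept names;
- every $R$-successor of $x$ is related to an $R$-successor of $x'$;
- if $O\in\Phi$, then $x$ and $x'$ satisfy the same nominals;
- if $Q\in\Phi$, then any finitely many distinct $R$-successors of $x$ are related to distinct $R$-successors of $x'$;
- if $\mathsf{Self}\in\Phi$, then $x$ and $x'$ satisfy the same concepts $\exists r.\mathsf{Self}$;
- if $U\in\Phi$, then every element of $\mathcal I$ is related to some element of $\mathcal I'$.

Pointed interpretations $(\mathcal I,x)$ and $(\mathcal I',x')$ are *bisimilar* if some such $Z$ relates $x$ to $x'$. ∎

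A *description* in $\mathcal L_\Phi$ is a Boolean combination of statements $C(x)$ about the point and assertions $C(a)$. It is equivalent to a concept if $O\notin\Phi$ or $U\in\Phi$. By [6], bisimilar pointed interpretations satisfy the same descriptions. Moreover, inverses, unions and non-empty compositions of bisimulations are bisimulations.

**Lemma 2.2.** *Every concept is equivalent to a Boolean combination of $U$-free concepts and concepts $\exists U.D$ with $U$-free $D$, in the same logic.*

*Proof.* We use induction. A concept $\exists U.D$ has the same truth value at all elements. By a case distinction we may therefore assume that the tests and proper subconcepts of the given concept are $U$-free. For $\exists R.C$, cut a run of the automaton for $R$ at its $U$-transitions, none of which is needed twice. The first part is described by a $U$-free concept, and each later part by some $\exists U.D$. ∎

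### 2.2 First-Order Logic with Linear Recursion

**Definition 2.3 ($\mathrm{FO}_{lin}$).** The logic $\mathrm{FO}_{lin}$ extends first-order logic with equality by unary predicates defined by programs. A *program* consists of finitely many new unary predicates, some of them *final*, and finitely many rules
$$P(x)\leftarrow\psi(x,y)\wedge P'(y).$$
Each *body* $\psi$ is a previously built formula with no free variables other than $x,y$. The atom $P(u)$ holds iff there is a *derivation* $(u,P)=(u_0,P_0),\dots,(u_l,P_l)$, with $l\geq0$, in which $P_l$ is final and each step is an instance of a rule with a true body. ∎

Thus $\mathrm{FO}_{lin}$ is stratified linear monadic Datalog with first-order bodies. It contains first-order logic and expresses all concepts of all 32 logics, since an automaton for a role can be read as a program.

## 3 Separation and Characterization Results

**Theorem 3.1 (The Hennessy-Milner Property for Classes).** *Suppose that $Q\notin\Phi$ or $\Phi\subseteq\{O,Q,U\}$. Let $\delta_1,\delta_2$ be descriptions in $\mathcal L_\Phi$ over $\Sigma^+$. Then exactly one of the following holds.*

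*(a) Some description in $\mathcal L_\Phi$ over $\Sigma$ is true in all models of $\delta_1$ and false in all models of $\delta_2$.*

*(b) $\delta_1$ and $\delta_2$ have finite models whose $\Sigma$-reducts are $\mathcal L_\Phi$-bisimilar.*

**Theorem 3.2 (The Converse of Invariance).** *Suppose that $Q\notin\Phi$ or $\Phi\subseteq\{Q,U\}$. Let $\mathcal K$ be the class of all interpretations or of all finite interpretations. A formula $\varphi(x)$ of $\mathrm{FO}_{lin}$ is invariant for $\mathcal L_\Phi$-bisimulation within $\mathcal K$ iff it is equivalent on $\mathcal K$ to a description in $\mathcal L_\Phi$.*

The invariance theorem of [6] shows that (a) excludes (b), and it gives the "if" direction of Theorem 3.2. The rest is proved in Sections 4–7. We first show that the restriction on $Q$, $I$ and $\mathsf{Self}$ is necessary.

**Theorem 3.3.** *If $\Phi$ contains $Q$ together with $I$ or $\mathsf{Self}$, then the conclusion of Theorem 3.1 fails, even if infinite models are allowed in (b). The conclusion of Theorem 3.2 also fails, for both choices of $\mathcal K$.*

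*Proof.* Let $d=2$ if $I\in\Phi$, and $d=1$ otherwise. For $n$ divisible by $d$, let $\mathcal I_n$ have the domain $\{0,\dots,n\}$, with $A$ true only at $n$ and all individual names denoting $0$.

- If $d=2$, then $r$ leads from each even number to its neighbours. Let $\sigma(x,y)$ say that there are $x=z_0,\dots,z_4=y$ joined by $r,r^-,r,r^-$, with $z_i\neq z_{i+2}$ for $i\leq2$.
- If $d=1$, then $r$ consists of the pairs $(i,i)$ and $(i,i+1)$. Let $\sigma(x,y)$ be $\exists z\,(r(x,z)\wedge r(z,y)\wedge x\neq z\wedge z\neq y)$.

Let $\varphi(x)$ say that $A$ is reachable from $x$ by $\sigma$-steps. It holds at $0$ in $\mathcal I_n$ iff $2d$ divides $n$.

*The formula $\varphi$ is invariant.* Let $Z$ be the largest bisimulation between two interpretations, so that $Z\circ Z^{-1}\circ Z\subseteq Z$. Suppose that $Z(v,v')$ and $Z(u,u')$ hold, and that $u\neq w$ are $R$-successors of $v$. Then $v'$ has an $R$-successor $w'\neq u'$ with $Z(w,w')$. Indeed, take distinct successors $u'',w''$ related to $u,w$. If $w''\neq u'$, choose $w''$. Otherwise $Z(w,u'')$ holds, and we choose $u''$.

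This transfers $\sigma$-steps for $d=2$. For $d=1$, use it with $u=v$ and $u'=v'$ when $v$ has a loop. If $v$ has no loop, neither has $v'$.

*Every concept has the same value at $0$ in all sufficiently long $\mathcal I_n$.* Write $(i,j)$ for the element $i$ of $\mathcal I_{i+j}$. Call a concept *$N$-stable* if adding $d$ to a coordinate that is at least $N$ never changes its value. We show by induction that every concept is $N$-stable for some $N$. Atoms and Boolean operations are immediate, and a number restriction increases $N$ by at most one.

Consider $\exists R.D$, where $D$ and the tests of $R$ are $N$-stable. For $N\leq M\leq n-N-d$, map $\mathcal I_{n+d}$ to $\mathcal I_n$ by fixing the numbers below $M+d$ and subtracting $d$ from the others. This map preserves edges and $N$-stable concepts, so it preserves the truth of $\exists R.D$. Taking the least and the greatest $M$, we see that falsity of $\exists R.D$ persists when $d$ is added to a coordinate that is at least $2N+d$. By Dickson's lemma, all false positions arise in this way from finitely many. Hence $\exists R.D$ is $N'$-stable for some $N'$.

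So no description is equivalent to $\varphi$, even on finite interpretations.

*Failure of Theorem 3.1.* We use auxiliary names $B_k$, with $k$ taken modulo $2d$. Let $\delta$ say that the point is in $B_0$ and that every element reachable by basic roles is in exactly one $B_k$ and satisfies the following condition.

- For $d=1$: it has an $r$-loop and at most one $r$-successor in $B_k$.
- For $d=2$: all its $R_k$-successors are in $B_{k-1}$ or $B_{k+1}$, with at most one in each. Here $R_k$ is $r$ for even $k$ and $r^-$ for odd $k$.

Under $\delta$, a $\sigma$-step from a reachable element of $B_0$ is exactly a walk, with the roles prescribed by $\sigma$, that passes once around the indices in one direction. Hence $\varphi$ is equivalent under $\delta$ to a concept $C$. Put $\delta_1=\delta\sqcap C$ and $\delta_2=\delta\sqcap\neg C$. They have no bisimilar models, because $\varphi$ is invariant. Every $(\mathcal I_n,0)$ expands to a model of $\delta$, so they cannot be separated either. ∎

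**Example 3.4.** Parameters cannot be allowed in Definition 2.3. With one parameter we could say that $x$ reaches an $r$-cycle, which is invariant on finite interpretations. Weak chain logic can say this too. No concept of $\mathcal{ALC}_{reg}$ does so: filtration [7] of a long finite chain preserves the concept and creates a cycle. ∎

## 4 Inseparable Types and Locality

There are no individual names in Sections 4–6.

The first lemma is our substitute for compactness. Its inseparable sets are analogous to the pointlike sets of semigroup theory [9].

**Lemma 4.1.** *Let $\mathcal L$ be one of our logics, over $\Sigma$. Suppose that each element of each interpretation in some class is assigned one of finitely many types. Then there is a finite set $\Lambda$ of concepts of $\mathcal L$, containing the concept names of $\Sigma$, with the following property.*

*Call the subset of $\Lambda$ satisfied by an element its* cell, *and let $S_c$ be the set of types of elements with cell $c$. For each $s\in S_c$, let $D_s$ be a concept of $\mathcal L$ that holds at all elements of type $s$. Then for each $t\in S_c$, some element of type $t$ satisfies all the $D_s$.*

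*Proof.* Call a set $S$ of types *inseparable* if, for every finite set of concepts, there are elements of all the types in $S$ that agree on these concepts. For every other $S$, put a finite set of concepts witnessing the failure into $\Lambda$. Then each $S_c$ is inseparable. Apply this to $\{D_s\mid s\in S_c\}$. ∎

Two pointed interpretations are *$\Lambda$-similar* if their points have the same cell and the same cells occur in them. This equivalence relation has finitely many classes, each definable using $U$. If $U\in\Phi$ and (a) fails, then $\delta_1$ and $\delta_2$ therefore have $\Lambda$-similar models.

A *graph* is a directed multigraph with labelled nodes whose edges carry role names. Interpretations are graphs. A *walk* may traverse edges in both directions. It is *reduced* if no traversal is directly followed by the reverse traversal of the same edge. A graph is *$n$-sparse* if it has no non-empty reduced closed walk of length at most $n$ and is a disjoint union of at least $n$ copies of one graph.

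A *cover* is a surjective label-preserving map of graphs that is bijective on the outgoing edges of each node. It is *two-way* if it is also bijective on incoming edges.

Every graph has an $n$-sparse two-way cover, which is finite if the graph is finite (cf. [14]). To see this, take a group with a generator $g_e$ for each edge $e$, in which no non-empty reduced word of length at most $n$ is trivial. The free group will do, as will a suitable finite quotient when there are finitely many edges. Lift $e:u\to v$ to the edges $(u,g)\to(v,gg_e)$, and take $n$ copies of the result.

An *$\mathcal{ALCQI}$-concept* is built from concept names by Boolean operations and ${\geq}j\,R.C$, where $j\geq1$ and $R$ is $r$ or $r^-$. The *$\Gamma$-type* of an element is the set of concepts of $\Gamma$ that it satisfies.

**Lemma 4.2.** *For every first-order formula $\psi(x,y)$ there are numbers $\rho$ and $n\geq2\rho+2$ and a finite set $\Gamma$ of $\mathcal{ALCQI}$-concepts with the following property. In $n$-sparse interpretations, the truth of $\psi(u,v)$ is determined by the set of realized $\Gamma$-types together with:*

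1. *the word of $\Gamma$-types and roles along the reduced walk of length at most $\rho$ from $u$ to $v$, if there is one;*
2. *the $\Gamma$-types of $u$ and $v$, otherwise.*

*Proof.* By Gaifman's theorem [8], $\psi$ is a Boolean combination of formulas about the $\ell$-neighbourhood of $\{x,y\}$ and of sentences asserting that there are a given number of distant elements with some $\ell$-local property. Let $k$ bound the quantifier ranks, let $\rho=2\ell+1$, and take $n$ large. Because there are $n$ copies, each of these sentences just says that its local property is realized. Moreover, all the neighbourhoods involved are forests.

Let $\Gamma_0$ consist of the concept names. Obtain $\Gamma_{j+1}$ from $\Gamma_j$ by adding concepts that count, up to $k+2$, the $r$-successors and $r^-$-successors of each $\Gamma_j$-type. The rank-$k$ theory of a rooted tree is determined by its root label and by the numbers, up to $k$, of its branches with each connecting role and rank-$k$ theory. By induction on $j$, for adjacent $w,w'$, the theory of the depth-$j$ branch at $w'$ away from $w$ is determined by their connecting role and their $\Gamma_j$-types.

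In case 1 the neighbourhood consists of the walk with such branches attached. In case 2 it is a disjoint union of two rooted trees. So $\Gamma=\Gamma_{\ell+1}$ suffices. ∎

The lemma remains true when $\Gamma$, $\rho$ and $n\geq 2\rho+2$ are enlarged. We always take $n$ at least as large as the numbers in $\Gamma$.

## 5 The Case $\Phi=\{I,U\}$

The *$n$-fold blow-up* of $\mathcal I$ replaces each element by $n$ copies and each edge by all edges between the corresponding copies. For $1\leq j\leq n$, the restriction ${\geq}j\,R$ in the blow-up has the meaning of $\exists R$ in $\mathcal I$.

**Proposition 5.1.** *Theorem 3.2 holds for $\Phi=\{I,U\}$.*

*Proof.* Let $\hat{\mathcal I}$ be an $n$-sparse two-way cover of the $n$-fold blow-up of $\mathcal I$, finite if $\mathcal I$ is finite. The projection $h:\hat{\mathcal I}\to\mathcal I$ is a bisimulation. It suffices to find a concept $C$ such that, for all large $n$ and all $\mathcal I$, the formula $\varphi$ defines $h^{-1}(C^{\mathcal I})$ in $\hat{\mathcal I}$.

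We use induction on the nesting of programs, and regard the predicates already translated as concept names. Let $\psi(x,y)$ be first-order in these names, and apply Lemma 4.2. For each $\Gamma$-type $\gamma$, some $Q$-free concept $D_\gamma$ holds at $h(u)$ iff $u$ has the type $\gamma$.

Let $R_\psi$ be a union with one summand for each situation in which Lemma 4.2 makes $\psi$ true. The summand first tests the set of realized types. It continues with $D_{\gamma_0}?\circ R_1\circ\dots\circ R_l\circ D_{\gamma_l}?$ in case 1, and with $D_\gamma?\circ U\circ D_{\gamma'}?$ in case 2.

Then $\psi(u,v)$ implies $R_\psi(h(u),h(v))$. Conversely, $R_\psi(h(u),w)$ implies $\psi(u,v)$ for some $v\in h^{-1}(w)$. Indeed, every walk lifts to a reduced walk, and $w$ has a preimage in a different copy from $u$.

Hence derivations project and lift. Replacing each body $\psi$ by $R_\psi$ turns a program into an automaton over roles, so each of its predicates is translated by some $\exists R.\top$. Finally, apply the same argument to $\varphi(x)\wedge x=y$. ∎

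The next proof uses sets of types as mosaics, as is done for interpolant existence in [1].

**Proposition 5.2.** *Theorem 3.1 holds for $\Phi=\{I,U\}$.*

*Proof.* Write $\delta_1,\delta_2$ as in Lemma 2.2, and let $W$ be the union of the basic roles. Consider the concept names, the $U$-free parts of the $\delta_i$, the concept $\exists W^*.D$ for each $\exists U.D$ in them, and all subconcepts, including tests. The *type* of an element records which of these hold. For each $\exists R.D$ among them, it also records the states from which the automaton for $R$ has an accepting run ending in $D$.

Write $s\to_Rs'$ if some $R$-edge in some interpretation joins elements of these types. Apply Lemma 4.1 to $\mathcal L_I$. A *mosaic* is a non-empty subset of some $S_c$.

Define a finite interpretation $\mathcal J$ on the pairs $(S,t)$, where $S$ is a mosaic and $t\in S$. Concept names are read from $t$. There is an $r$-edge from $(S,t)$ to $(S',t')$ iff:

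- $t\to_rt'$;
- every $s\in S$ has some $s'\in S'$ with $s\to_rs'$;
- every $s'\in S'$ has some $s\in S$ with $s\to_rs'$.

Having the same first component is an $\mathcal L_I$-bisimulation over $\Sigma$.

We show by induction that $(S,t)$ satisfies exactly the concepts recorded in $t$. Only $\exists R.D$ needs an argument. If it holds at $(S,t)$, backward induction along the run shows that $t$ records it.

Suppose conversely that $t$ records it. For a type $s$, consider the words $R_1c_1\dots R_lc_l$ of basic roles and cells for which there is *no* sequence
$$s=s_0\to_{R_1}s_1\to_{R_2}\dots\to_{R_l}s_l\quad\text{with }s_j\in S_{c_j}\text{ for }j\geq1.$$
By the subset construction, these words form a regular language. So a concept $D_s$ over $\Sigma$ says that no walk from the current element spells such a word. It holds at every element of type $s$.

By Lemma 4.1, some element of type $t$ satisfies $D_s$ for all $s\in S$. Take a walk from it that witnesses $\exists R.D$. For each $s\in S$ choose a sequence as displayed along this walk, using the actual types for $s=t$. The sets $\{s_j\mid s\in S\}$ are mosaics. Paired with the actual types, they give a witnessing walk from $(S,t)$ in $\mathcal J$.

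Now suppose that (a) fails, and take $\Lambda$-similar models $(\mathcal I_i,x_i)$ of the $\delta_i$. Consider all pairs $(t_1,t_2)$ of types of elements of $\mathcal I_1$ and $\mathcal I_2$ with a common cell. Let $\mathcal J_i$ be the union of the connected components of the elements $(\{t_1,t_2\},t_i)$.

The bisimulation above is total in both directions between $\mathcal J_1$ and $\mathcal J_2$. Since types record $\exists W^*.D$, each relevant $\exists U.D$ has the same value in $\mathcal J_i$ as in $\mathcal I_i$. The pair of types of $x_1,x_2$ thus provides the points required in (b). ∎

## 6 The Case $\Phi=\{Q,U\}$

Successors can no longer be duplicated, while programs may still move backwards and compare elements. We first translate programs into automata that walk on trees. We then build two finite graphs, with a common quotient, on which these automata behave as they do on the trees.

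### 6.1 Walking Automata

Fix formulas $\varphi_1(x),\varphi_2(x)$ of $\mathrm{FO}_{lin}$ over $\Sigma^+$. Regard their program predicates as further concept names, and call an interpretation *correct* if it gives these names their intended extensions. The $\varphi_i$ and all bodies are now first-order. Choose $\rho,n,\Gamma$ by Lemma 4.2 for all of them, with $\Gamma$ closed under subconcepts and containing all concept names. Elements are labelled by their $\Gamma$-types.

A *walking automaton* is a nondeterministic finite automaton with four kinds of moves:

- test the current label;
- go *down* an outgoing $r$-edge;
- go *up* an incoming $r$-edge;
- go *sideways*: up an $r$-edge to a node with a given label, and then down an $r'$-edge different from the edge just used.

It accepts on reaching a final state. A run is *strict* if it never traverses an edge downwards and, as its next traversal, the same edge upwards.

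Call a derivation step *short* if it falls under case 1 of Lemma 4.2, and *long* otherwise. We fix one walking automaton. It has a state for each set $\Theta$ of $\Gamma$-types, each pair $P,P'$ of predicates of a program, and each $\Gamma$-type $\gamma$. From that state it guesses a sequence of rules leading from $P$ to $P'$. For each rule it follows a word that makes the body true when $\Theta$ is the set of realized types. It uses a sideways move wherever this word goes up and then down. At the end it tests for $\gamma$ and accepts.

In an $n$-sparse interpretation realizing $\Theta$, a sequence of short steps from $(u,P)$ to some $(v,P')$ with $v$ of type $\gamma$ yields an accepting run. Conversely, a *strict* accepting run yields such a sequence, since it follows each word along a reduced walk.

Let $\mathrm{Acc}(u)$ be the set of states that have an accepting run from $u$. The *colour* of $u$ is its label together with $\mathrm{Acc}(u)$. An interpretation is *flexible* if there is a strict accepting run from $(u,q)$ whenever $q\in\mathrm{Acc}(u)$.

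**Lemma 6.1.** *Let $\mathcal J,\mathcal J'$ be flexible $n$-sparse interpretations realizing the same colours. If $\mathcal J$ is correct, then so is $\mathcal J'$, and elements of the same colour agree on each $\varphi_i$.*

*Proof.* Evaluate each program over the given extensions of the names in its bodies. A derivation consists of sequences of short steps separated by long steps. The former are described by $\mathrm{Acc}$. The latter depend only on the $\Gamma$-types of their ends. They can be directed to any realized colour with the right $\Gamma$-type, since that colour occurs in another copy.

So derivability at $u$ depends only on the colour of $u$ and the set of realized colours. The given extension of a predicate is also determined by the colour. Hence the two agree in $\mathcal J'$ if they agree in $\mathcal J$, and correctness follows by induction on nesting. The last claim follows from Lemma 4.2. ∎

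### 6.2 Types and Pieces

Trees are rooted and labelled by subsets of $\Gamma$. A tree is *coherent* if its labels obey the semantic clauses for $\Gamma$ when a parent is counted as infinitely many predecessors. In particular, a label contains ${\geq}j\,r^-.D$ iff the node is an $r$-child of a node whose label contains $D$.

Fix a large $m$. The *type* of a node $u$ is a pair of rank-$m$ MSO theories, with $u$ marked in both: that of the subtree at $u$, and that of the tree without the proper descendants of $u$. A *transition* consists of the type of a node and the multiset of the pairs (role name, type) of its children. We use four standard facts.

- **(T1)** If a subtree is replaced by the subtree at a node of the same type, in any tree, then all nodes keep their types.
- **(T2)** A type determines the colour of the node and whether it is a root. The type of a root also determines whether the tree is coherent and which colours occur in it.
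- **(T3)** For some $N$, being a transition depends only on the multiplicities truncated at $N$.
- **(T4)** An MSO sentence that holds in some tree holds in a finitely branching tree.

The first three follow from the composition method [17]: the rank-$m$ theory of a tree is determined by the rank-$m$ theories of the parts from which it is glued, and equal parts attached to one node are counted only up to a threshold. For (T2), the listed properties are MSO-definable and $m$ is large. For (T4), prune an accepting run of the tree automaton of [18], whose transitions count children only up to a threshold.

Until Proposition 6.5, trees are finitely branching. Apply Lemma 4.1 to their nodes and to $\mathcal L_Q$ over $\Sigma$. This gives $\Lambda$ and the sets $S_c$. We consider only cells that occur.

A *piece* is a finite tree whose nodes carry cells, and in which some leaves other than the root are declared *ports*. The other nodes are *inner*. A *typing* gives each node of cell $c$ a type in $S_c$, so that every inner node forms a transition with its children. A piece with root cell $c$ is *total* if every $s\in S_c$ is the root type of some typing. Attaching a total piece at a port of the same cell preserves totality.

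Two finite downward paths from a node $x$ of a tree, possibly equal or of length zero, *cut out* a piece. Its inner nodes are the nodes on the paths, and its ports are their other children. All nodes except $x$ carry their own cells.

**Lemma 6.2.** *For every cell $c$ and every $t\in S_c$, some tree has a node $x$ of type $t$ such that every piece cut out at $x$ is total when its root is given the cell $c$.*

*Proof.* For such a piece and an inner node $u$, let $X(u)$ be the set of types that $u$ can receive in a typing of the part below it, ignoring the cell of $u$ itself. The actual type of $u$ belongs to $X(u)$. By Lemma 4.1, it suffices to express in $\mathcal L_Q$ over $\Sigma$ that $s\in X(x)$ for all pieces cut out at $x$. We use composition along paths, as in [13].

The *profile* of a node consists of its cell and the numbers of its children with each role and cell. These are counted up to $N\tau+2$, where $\tau$ is the number of types. Profiles are definable. By (T3), $X(u)$ is determined by the profile of $u$ and by the roles, cells and sets $X$ of its at most two inner children.

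Along a single path, the sets $X(u)$ are thus computed bottom-up by a finite automaton that reads profiles and roles. So for each set $X$ there is a concept $C_X$ saying that some single path yields $X$.

At a fork we must require two distinct children with given roles, cells and concepts $C_X$. This is expressible: distinct $r$-children satisfying $D$ and $D'$ exist iff
$$\exists r.D\sqcap\exists r.D'\sqcap{\geq}2\,r.(D\sqcup D')$$
holds. Above the fork we use the automaton again. Hence "some piece yields $X$" is definable for every $X$, which suffices. ∎

### 6.3 Amalgamation

In a graph whose nodes carry types, the automaton reads the labels determined by these types.

**Lemma 6.3.** *Let $t_1,t_2\in S_{c_0}$ be types of roots. There are finite graphs $G_1,G_2$, whose nodes carry types, such that:*

1. *each node of $G_i$ forms with its outgoing edges a transition that occurs in a tree with root type $t_i$;*
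2. *each node of $G_i$ is reachable from a node of type $t_i$;*
3. *if a node $u$ has type $s$ and $q\in\mathrm{Acc}(s)$, then $G_i$ has an accepting run from $(u,q)$;*
4. *every colour occurring in trees with root type $t_i$ is the colour of a type in $G_i$;*
5. *the $\Sigma$-reducts of $G_1$ and $G_2$ cover one graph $H$, and some nodes of types $t_1$ and $t_2$ have the same image.*

*Proof.* *Networks.* A *block* is a total piece, with root cell $c$, together with a chosen typing $\lambda_s$ of root type $s$ for each $s\in S_c$. A *network* is a finite set of blocks in which each port is linked to a block whose root has the same cell. Some blocks with root cell $c_0$ are *initial*.

A network defines a graph on the inner nodes of its blocks: an edge into a port is redirected to the root of the linked block. Let $H$ be the part reachable from the initial roots.

It also defines a graph on the pairs $(u,s)$, where $u$ is an inner node of a block and $s$ is a root type of that block. This pair has the type $\lambda_s(u)$. An edge from $u$ to an inner node $v$ leads to $(v,s)$. An edge to a port $v$ leads to the root of the linked block, paired with $\lambda_s(v)$. Let $G_i$ be the part reachable from the initial roots paired with $t_i$. Conditions 2 and 5 hold as soon as there is an initial block.

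*Caps.* An *$i$-cap* is a total piece with root cell $c_0$, together with a typing of root type $t_i$. Its *completion* is the tree obtained by attaching at each port the subtree that Lemma 6.2 gives for the cell and type of the port.

In the completion, every node of the cap has its assigned type. To see this, start from any tree with root type $t_i$, and install the transitions and subtrees from the top down using (T1). When we add an $i$-cap as an initial block, we choose its typing as $\lambda_{t_i}$.

*Construction.* First take the tree given by Lemma 6.2 for $c_0$ and $t_i$. For each colour in it, add as an initial block the cap cut out by a path to that colour. This ensures condition 4.

For each cell $c$ we also maintain a *stack* $K_c$. This is a finite tree of linked blocks with root cell $c$, and it can be read as a single total piece. Initially it is one block, supplied by Lemma 6.2. It grows only at its unlinked ports.

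At the very end, every port that is still unlinked is linked to the first block of the stack for its cell. The only exceptions are ports of initial blocks that have been told to *follow* a port of a stack. Such a port receives the same link as the port it follows.

A *task* is a tuple $(i,c,s,q)$ such that $q\in\mathrm{Acc}(s)$ and some $i$-cap $Y$ has a port $u$ of cell $c$ and type $s$. We process the finitely many tasks in turn. The aim is an accepting run in $G_i$ that starts in state $q$ at the root of $K_c$ paired with $s$.

Attach the current $K_c$, typed from $s$, at $u$, and call the resulting cap $Y'$. Take an accepting run from $(u,q)$ in its completion. Call a node *outer* if it is not an inner node of $Y'$, and list the visits of the run to outer nodes. As long as some entry is an ancestor of, or equal to, a neighbouring entry, delete it. Let $v_1,\dots,v_l$ be the remaining entries.

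These visits cut the run into segments numbered $0,\dots,l$, with two properties:

- consecutive entries are incomparable in the tree;
- every outer node visited in segment $j$ is an ancestor of, or equal to, $v_j$ or $v_{j+1}$, as far as these exist.

The second property holds initially and survives each deletion.

Let $Y_j$ extend $Y'$ within the completion by making all proper ancestors of $v_j$ and $v_{j+1}$ inner. By Lemma 6.2, $Y_j$ is total. By incomparability, $v_j$ and $v_{j+1}$ are ports of $Y_j$. Segment $j$ visits only these ports and inner nodes of $Y_j$.

Add $Y_1,\dots,Y_l$ as separate initial blocks. The cap $Y_0$ extends $Y'$ below at most one port. If that port belongs to $K_c$, add the extension to $K_c$ as a new block, with its actual typing as the typing chosen for its root type. Otherwise add the extension to $Y$. Then add $Y$ as an initial block. If $v_1$ is now a port of $K_c$, let the port $v_1$ of $Y_1$ follow it.

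The port $u$ of $Y$ will be linked to $K_c$. So, whatever is added later, every $Y_j$ maps into $G_i$, preserving types and keeping the outgoing edges of each node distinct. The copies of $v_j$ in $Y_{j-1}$ and $Y_j$ have the same type and the same link, and hence the same image. The images of the segments therefore concatenate to the required run.

*Verification.* Let $w$ be a node of $G_i$. Unfold the blocks along a path from an initial root to $w$ into an $i$-cap. As long as one of its ports is not linked to the first block of a stack, attach the linked block there. This terminates, because such links lead into stacks and, within a stack, away from its root.

We obtain an $i$-cap that maps into $G_i$, has $w$ as the image of an inner node, and sends all its ports to roots of stacks. Its completion proves condition 1. For condition 3, take an accepting run in the completion and copy it into $G_i$ until it ends or first reaches a port. In the latter case we have arrived at a task, whose run completes ours. ∎

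### 6.4 Finite Realization

**Lemma 6.4.** *Let $G$ be one of the graphs $G_i$, where $t_i$ is the root type of a coherent tree. Then $G$ is covered by a finite flexible $n$-sparse interpretation in which every element has the colour determined by the type of its image.*

*Proof.* Let $b$ bound the number of edge traversals needed for the runs in condition 3. Let $d(v)$ be the distance to $v$ from the nodes of type $t_i$.

We extend $G$ to a graph $G'$. Add a node for each sequence $(e_1,k_1)\dots(e_j,k_j)$ with $j\geq1$ and $k_1,\dots,k_j\in\{1,\dots,n\}$, where $e_j\dots e_1$ is a directed path in $G$ starting at a node $v$ with
$$j+d(v)\leq b+|G|.$$
This node lies over $v$ and has *height* $j$. Old nodes have height $0$. The new node has a copy of every outgoing edge of $v$, with the same target. The one exception is that, for $j>1$, the copy of $e_j$ leads to the sequence without its last pair. Then $G'$ covers $G$.

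Every node whose type is not a root type has at least $n$ incoming edges, obtained from a shortest path to its image. A node of height $j<b$ has $n$ incoming edges from height $j+1$ over *every* incoming edge of its image.

Consequently, a run of $G$ with at most $b$ traversals lifts from an old node to a strict run of $G'$. At each upward traversal, choose one of these edges other than the edge just used.

For a new node, prolong its path backwards along a shortest path to a node of type $t_i$. By (T1), some tree has the transitions of this path along a branch from its root. Take an accepting run in that tree. It can be lifted strictly while it stays on the path, since $n$ copies of each preceding node are available. When it leaves the path or reaches its end, it is at an old node, and we continue as before.

Now take a finite $n$-sparse two-way cover of $G'$, and read the concept names from the labels. By condition 1, every transition, and hence every edge, occurs in a coherent tree. Nodes of root type have no incoming edges, and all other nodes have at least $n$. Induction on concepts shows that the labels are the true $\Gamma$-types.

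Strict runs lift to this cover, so every state promised by a type has a strict accepting run. No other state has an accepting run. This follows by backward induction along a run, because each move takes place within one transition of a tree. ∎

For an interpretation $\mathcal I$ over $\Sigma^+$, let $F$ be the forest of the unravellings of $\mathcal I$ from all its elements. Let $\mathcal I^*$ be the cover of $F$ that has:

- no undirected cycles;
- countably infinitely many incoming edges at each element over a non-root;
- countably infinitely many components over each tree.

These rules generate a component from any one of its elements. So any two elements over the same node of $F$ are related by an automorphism. Let $x^*$ lie over the root corresponding to $x$. Then $(\mathcal I^*,x^*)$ is $\mathcal L_{QU}$-bisimilar to $(\mathcal I,x)$.

**Proposition 6.5.** *If $(\mathcal I_1,x_1)$ and $(\mathcal I_2,x_2)$ are $\Lambda$-similar and $\mathcal I_i^*\models\varphi_i(x_i^*)$ for $i=1,2$, then $\varphi_1$ and $\varphi_2$ have finite models whose $\Sigma$-reducts are $\mathcal L_{QU}$-bisimilar.*

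*Proof.* Expand $\mathcal I_i^*$ correctly. Its $\Gamma$-types are constant over each node of the forest $F_i$, so they label $F_i$, and they do so coherently. Runs project to $F_i$, and runs of $F_i$ lift to strict runs. Thus $\mathcal I_i^*$ is flexible and $n$-sparse and has the colours of $F_i$.

Consider all triples $(c,t_1,t_2)$ in which $t_i$ is the type of a root of $F_i$ with cell $c$. By (T4), $t_1,t_2\in S_c$. By similarity, every root type of either forest occurs in some triple. Apply Lemmas 6.3 and 6.4 to each triple, and let $\mathcal J_i$ be the disjoint union of the interpretations obtained on side $i$.

By conditions 1 and 4, $\mathcal J_i$ realizes exactly the colours of $\mathcal I_i^*$. By Lemma 6.1, it is correct. Relating elements with the same image in one of the graphs $H$ gives an $\mathcal L_{QU}$-bisimulation over $\Sigma$. The triple of $x_1,x_2$ gives related points, and these satisfy $\varphi_1$ and $\varphi_2$ by Lemma 6.1. ∎

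**Corollary 6.6.** *Theorems 3.1 and 3.2 hold for $\Phi=\{Q,U\}$.*

*Proof.* For Theorem 3.1, take $\varphi_i=\delta_i$.

For Theorem 3.2, take $\varphi_1=\varphi$ and $\varphi_2=\neg\varphi$. These have no bisimilar finite models. So the condition $\mathcal I^*\models\varphi(x^*)$ is closed under $\Lambda$-similarity, and hence is defined by a concept. It remains to show that this condition is equivalent on $\mathcal K$ to $\mathcal I\models\varphi(x)$. For the class of all interpretations, this is invariance.

Let $\mathcal I$ be finite. Choose concepts $D_1,\dots,D_l$ that partition every domain and define the $\mathcal L_Q$-equivalence classes of $\mathcal I$. Let the concept $\chi$ state:

- which $D_j$ contains $x$;
- that every $D_j$ is non-empty;
- that all elements of $D_j$ have the concept names, and the numbers of $r$-successors in each $D_k$, that they have in $\mathcal I$.

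Every model of $\chi$ is bisimilar to $(\mathcal I,x)$. Let $\varphi'$ be whichever of $\varphi$ and $\neg\varphi$ holds at $x^*$. Apply Proposition 6.5 with $\varphi'\wedge\chi$ and $(\mathcal I,x)$ on both sides. It gives a finite model of $\varphi'\wedge\chi$. By invariance, $\mathcal I\models\varphi'(x)$. ∎

## 7 The Remaining Cases

### 7.1 The Case with $U$ and without $Q$

For $\Phi=\{U\}$, use Corollary 6.6. An $\mathcal L_{QU}$-bisimulation is an $\mathcal L_U$-bisimulation. A separating or defining concept of $\mathcal L_{QU}$ can be evaluated in a large blow-up, which is $\mathcal L_U$-bisimilar to the given interpretation. This replaces its number restrictions by existential restrictions.

Now let $U\in\Phi$ and $Q\notin\Phi$. Both theorems are known for $\Phi_0=\Phi\cap\{I,U\}$. Obtain $\mathrm{enc}(\mathcal I)$ from $\mathcal I$ by replacing each individual name $a$ with a new concept name $N_a$ for $\{a\}$. If $\mathsf{Self}\in\Phi$, also add a name $L_r$ for each $\exists r.\mathsf{Self}$. The new names are counted as part of $\Sigma$.

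Call an interpretation $\mathcal J$ of the new signature *proper* if the sets $N_a$ are non-empty and any two are equal or disjoint. For proper $\mathcal J$, construct $\mathrm{dec}(\mathcal J)$ as follows.

1. Take two copies $(u,0),(u,1)$ of each element. The point $y$ becomes $(y,0)$.
2. Replace each edge $u\to v$ by the edges $(u,k)\to(v,1-k)$.
3. Add an $r$-loop to both copies of each element of $L_r$.
4. Collapse each set $N_a\times\{0,1\}$ to one element named $a$, which inherits all its edges and concept names.

The projection shows that $\mathrm{dec}(\mathrm{enc}(\mathcal I))$ is $\mathcal L_\Phi$-bisimilar to $\mathcal I$.

An $\mathcal L_{\Phi_0}$-bisimulation between proper interpretations induces an $\mathcal L_\Phi$-bisimulation between their decodings. For collapsed elements this uses totality. For loops, note that an uncollapsed element has an $r$-loop iff it is in $L_r$. The element $a$ has one iff some element of $N_a$ is in $L_r$ or has an $r$-successor in $N_a$.

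The decoding is first-order definable. So for each $\varphi$ in $\mathrm{FO}_{lin}$, a formula $\varphi'$ of $\mathrm{FO}_{lin}$ says that $\mathcal J$ is proper and $\mathrm{dec}(\mathcal J)\models\varphi$. To obtain it, split each program predicate into two, one per copy. If $\varphi$ is invariant for $\Phi$, then $\varphi'$ is invariant for $\Phi_0$, and so is equivalent on $\mathcal K$ to a concept. Substituting the definitions of $N_a$ and $L_r$ proves Theorem 3.2.

In particular, $\delta_1'$ and $\delta_2'$ are equivalent to concepts of $\mathcal L_{\Phi_0}$. A concept separating them gives (a) by substitution, and bisimilar finite models give (b) by decoding. This proves Theorem 3.1.

### 7.2 The Case $\Phi=\{O,Q,U\}$

Here only Theorem 3.1 is claimed. Encode $\mathcal I$ by adding names $N_a$ for $\{a\}$ and $E_{r,a}$ for $\exists r.\{a\}$, deleting all edges into named elements, and dropping the individual names. A concept of $\mathcal L_{QU}$ about the encoding translates back into $\mathcal L_\Phi$: substitute the definitions, and restrict $r$-steps and counting to unnamed targets.

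To decode, keep one element of each set $N_a$, name it $a$, and delete the others. If the point is in $N_a$, it is the element kept. Then add the $r$-edges from $E_{r,a}$ to $a$.

Write $\delta_i$ as in Lemma 2.2. Introduce an auxiliary name for each of its $U$-free subconcepts, including tests. The *summary* of an element of an encoded interpretation records:

- its label, that is, all its concept names;
- the numbers of its $r$-successors with each label, up to the largest number in $\delta_i$ plus one;
- for each subconcept $\exists R.D$ and all states $p,p'$ of the automaton for $R$, the labels reachable by a run from $p$ to $p'$, with tests read from the auxiliary names.

There are finitely many summaries, and they are definable in $\mathcal L_Q$. Let $\delta_i'$ say that the set of summaries and the summary of the point are those of the encoding of some correctly labelled model of $\delta_i$.

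Consider a model of $\delta_i'$. The elements of $N_a$ have a common summary and no incoming edges, so decoding deletes no summary. A run in the decoding splits at the added edges into runs recorded by summaries. Hence the set of summaries determines whether the auxiliary names obey their semantic clauses in the decoding. Every decoding therefore satisfies $\delta_i$.

Apply Corollary 6.6 to $\delta_1'$ and $\delta_2'$, counting $N_a$ and $E_{r,a}$ as part of $\Sigma$. A separating concept translates back and gives (a). Otherwise, decode the two finite models, keeping related elements of each $N_a$. Related elements have matching unnamed successors and edges to the same names. The decodings are thus $\mathcal L_\Phi$-bisimilar, which gives (b).

### 7.3 The Case without $U$

Let $W$ be the union of the basic roles. Let $\mathcal I_x$ be the restriction of $\mathcal I$ to the elements that are $W^*$-reachable from $x$ or from a named element. Then $(\mathcal I_x,x)$ is $\mathcal L_\Phi$-bisimilar to $(\mathcal I,x)$. For $U$-free $D$, the concept $\exists U.D$ holds in $\mathcal I_x$ iff $(\mathcal I,x)$ satisfies
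$$(\exists W^*.D)(x)\ \vee\ \bigvee_a(\exists W^*.D)(a).$$
By Lemma 2.2, a separating or defining concept of $\mathcal L_{\Phi\cup\{U\}}$ can thus be replaced by a description in $\mathcal L_\Phi$. Moreover, every $\mathcal L_{\Phi\cup\{U\}}$-bisimulation is an $\mathcal L_\Phi$-bisimulation. So both theorems pass from $\Phi\cup\{U\}$ to $\Phi$. This completes the proofs of Theorems 3.1 and 3.2. ∎

## 8 Applications

### 8.1 Rewritability and Interpolation

Let $\Phi$ be one of the 18 sets of Theorem 3.2. That theorem applies to every concept of the other logics whose signature is admitted for $\Phi$. If such a concept cannot be rewritten as a description in $\mathcal L_\Phi$, then some pair of $\mathcal L_\Phi$-bisimilar interpretations shows this. In this sense the method used in [6] for comparing logics is complete.

**Corollary 8.1.** *Suppose that $Q\notin\Phi$ or $\Phi\subseteq\{O,Q,U\}$. If a description $\delta$ in $\mathcal L_\Phi$ entails another one, $\delta'$, then they have an interpolating description in $\mathcal L_\Phi$ whose concept names occur in both.*

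*Proof.* Let $\Sigma$ consist of the common concept names and all the role and individual names. If there is no interpolant, Theorem 3.1 gives finite models of $\delta$ and $\neg\delta'$ with a bisimulation $Z$ over $\Sigma$.

Form an interpretation with domain $Z$, taking each concept name from a side that uses it. If $Q\notin\Phi$, join two pairs when both components are joined. If $Q\in\Phi$, the $r$-successors of $(u,u')$ are the pairs of a chosen bijection, contained in $Z$, between the $r$-successors of $u$ and of $u'$. Each projection is a bisimulation for the signature of its side. So we obtain a model of $\delta\wedge\neg\delta'$, a contradiction. ∎

### 8.2 Comparing the Expressiveness of TBoxes and ABoxes

Here we use the setting of [6]: for every $\Phi$, the signature contains $A$, $r$, $a$ and $b$. A TBox is a finite set of inclusions $C\sqsubseteq D$. An ABox is a finite set of assertions of the forms $C(a)$, $R(a,b)$, $\neg R(a,b)$, $a\doteq b$ and $a\neq b$.

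**Theorem 8.2.** *If $U\notin\Phi$, then $\mathcal L_{\Phi\cup\{U\}}$ is more expressive than $\mathcal L_\Phi$ w.r.t. TBoxes. If $O\notin\Phi$, then $\mathcal L_{\Phi\cup\{O\}}$ is more expressive than $\mathcal L_\Phi$ w.r.t. ABoxes.*

*Proof.* Let $\mathcal I$ have one element, no edges and empty $A$. Let $\mathcal I'$ add an isolated unnamed element of $A$. By invariance, every $U$-free TBox that is true in $\mathcal I'$ is true in $\mathcal I$. This fails for $\{\top\sqsubseteq\exists U.A\}$.

For ABoxes, let $\mathcal I$ have the $r$-edges $p\to u_1\to q$ and $p\to u_2\to q$. Let $\mathcal I'$ have the $r$-edges
$$p\to u_1\to q,\qquad p\to u_2\to q',\qquad p'\to u_1'\to q',\qquad p'\to u_2'\to q.$$
In both, $b$ denotes $q$, all other individual names denote $p$, and all concept names and other roles are empty.

Erasing primes is an $\mathcal L_\Phi$-bisimulation. Also map $\mathcal I$ to $\mathcal I'$ by fixing $p,q$ and sending both $u_i$ to $u_1$. Since $u_1$ and $u_2$ are automorphic in $\mathcal I$, both maps preserve the concepts of $\mathcal L_\Phi$. They also preserve names and edges, and hence all roles. So $\mathcal I$ and $\mathcal I'$ satisfy the same assertions of $\mathcal L_\Phi$. However, only $\mathcal I$ satisfies $(\forall r.\exists r.\{b\})(a)$. ∎

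## 9 Conclusions

We have studied when bisimulation gives exact criteria for the extensions of $\mathcal{ALC}_{reg}$. Our contributions are the following.

- With individual names admitted only together with nominals, the Hennessy-Milner property for definable classes holds, with finite witnesses, for exactly 20 of the 32 logics.
- Under the same convention, 18 of the logics capture the invariant fragment of $\mathrm{FO}_{lin}$ by their descriptions, over all interpretations and over finite ones. Twelve do not.
- The universal role increases the expressiveness of TBoxes, and nominals increase that of ABoxes.

Theorem 3.2 remains open for $\{O,Q\}$ and $\{O,Q,U\}$. Our amalgamation duplicates roots, and a program that walks backwards to a named element can detect this.
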